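# The Dissipation Cost of Not Knowing the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thermodynamic computer that carries a Bayesian prior to a posterior in time $T$ dissipates at least their squared Wasserstein distance divided by $T$. The protocol that attains this limit is built from the posterior, which is the object to be computed. We ask for the least dissipation of a *blind* overdamped device, which senses the data only through the total log-likelihood and its gradient at its current position. Memory, feedback and nonconservative forces are allowed. Consider logistic regression in $d$ dimensions with an identity-covariance Gaussian prior, $N$ feature vectors of norm at most one, and a posterior mode within distance $R\ge\sqrt d$ of the prior mean. We show that the optimal worst-case entropy production is
$$\left(\tfrac12+o(1)\right)\frac{R^2\ln(N/R)}{T},$$
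provided $R\ll N\le e^{d^{1/5}}$, $T\gg\ln N$, and both $T$ and the device's gain are at most $e^{d^{1/3}}$. The Wasserstein limit is at most $9R^2/T$, so blind devices miss it by an unbounded factor. The optimum is attained without feedback, by adding control of the prior's stiffness to the usual likelihood ramp. The lower bound rests on an inequality showing that information about the data must be carried by probability currents.

## 1. Introduction

Thermodynamic computers draw samples by letting a noisy physical system relax. Aifer et al. [1] proposed such devices for Bayesian inference. Their system starts in the prior, and a control parameter gradually switches on the likelihood. They identified the dissipated work as the basic energy cost, and left open both the energy cost of logistic regression and the thermodynamic limits of inference.

The standard limit comes from optimal transport. Overdamped dynamics that joins two distributions in time $T$ produces entropy at least $\mathcal W^2/T$, where $\mathcal W$ is their Wasserstein 2 distance, and suitable driving attains this value [2, 3]. This is now a benchmark for thermodynamic computers [4, 5]. Rolandi et al. [4] observed that the optimal driving requires the solution of the problem. They gave protocols for matrix inversion that do not require it and that perform nearly as well in simulations.

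It remains unclear whether the gap can always be closed. Particular annealing paths can be much longer than the Wasserstein distance [6], and restricting the available potentials can raise entropy production [7]. Neither result limits an arbitrary controller that learns about the likelihood while it runs.

In this work we determine the cost of not knowing the answer for the logistic regression model of [1]. In the regime stated in the abstract, the worst-case dissipation of the best blind device is $(\frac12+o(1))R^2\ln(N/R)/T$. We also give a non-asymptotic upper bound for smooth log-concave likelihoods with bounded Hessian, which covers all three models of [1] when the prior covariance is the identity.

Logarithmic detours are familiar in optimization. Gradient flow on a quadratic with condition number $\kappa$ can travel of order $\sqrt{\ln\kappa}$ times the distance to the minimizer [8], and online algorithms pay for revealing constraints one at a time [9]. Our hard data sets borrow these ideas, together with the hiding of random directions from oracle lower bounds [10].

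A bound on distance traveled does not bound dissipation, however, because a Brownian particle in equilibrium travels for free. When $T\gg R^2\ln N$, our device has time to diffuse across the whole problem, and its entire dissipation budget is far below one thermal unit. The main new step is to show that this free exploration does not help. We bound the net probability current by following the part of the ensemble that is still ignorant of the data.

## 2. Blind Thermodynamic Bayesian Inference

We set the inverse temperature and the time constant $\tau$ of [1] to one. The prior is $\mathcal N[\mu,\mathbb I]$, and $\theta\in\mathbb R^d$ is measured from $\mu$. With $\ell$ the negative log-likelihood, the posterior is proportional to $e^{-|\theta|^2/2-\ell(\theta)}$. We write $\theta^*$ for its mode.

### 2.1 Blind devices

The state of a device is $X=(\theta,z)$. The controller variable $z$ lies on a flat torus of any dimension and size, and may be absent. The data enter through the signal $S(\theta)=(\ell(\theta),\nabla\ell(\theta))$:
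$$dX=B_t\big(X;S(\theta)\big)\,dt+\mathcal N[0,2\mathbb I\,dt].\tag{1}$$
We call the device *blind with gain $\Lambda$* if the following hold.

- The function $B$ and the initial density do not depend on the data. They may depend on $\mu$ and on bounds such as $N$ and $R$.
- $B$ is $\Lambda$-Lipschitz in $S$. It is smooth on each of finitely many time intervals, and solutions do not explode.
- The initial density is smooth and positive, and its $\theta$-marginal is the prior.

The likelihood ramp of [1] is the case $B_t=-\theta-\lambda(t)\nabla\ell$. In general, the controller may record the signal, compute with it, and apply any force in response.

Let $b$ be the drift in (1). The density $p_t(X)$ is positive, continuous, and smooth within each time interval. It obeys $\partial_tp=-\nabla\cdot\mathcal J$, with current $\mathcal J=bp-\nabla p$. Let $v$ be the $\theta$-component of $\mathcal J/p$. We charge the device only for the entropy produced by $\theta$ [3]:
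$$\Sigma=\int_0^T\mathbb E|v|^2\,dt.\tag{2}$$
For a potential-driven device without a controller, $\Sigma$ is the dissipated work $W-\Delta F$ of [1]. Dissipation in a controller would only add to it. The device has *error $\varepsilon$* if the law of $\theta_T$ is within Wasserstein 2 distance $\varepsilon$ of the posterior.

### 2.2 A protocol with two control parameters

Our protocol uses the potential
$$U_t(\theta)=\tfrac12a(t)|\theta|^2+\lambda(t)\ell(\theta).\tag{3}$$
Given a parameter $\kappa\ge3$, it proceeds as follows.

1. With $\lambda=0$, raise $a$ from $1$ to $\kappa$, keeping $a^{-1/2}$ linear in time.
2. Raise $\lambda$ linearly from $0$ to $1$.
3. Lower $a$ exponentially from $\kappa$ to $\ln\kappa$.
4. Lower $a$ exponentially, at a second rate, from $\ln\kappa$ to $1$.
5. Hold the potential fixed, then read $\theta$.

This is a blind device with gain one. Steps 3 and 4 are a form of Gaussian cooling [11]. Guo, Tao and Chen [12] used paths of the form (3) and bounded sampling error by their Wasserstein action. Here we bound the dissipation of the driven process itself, at finite speed.

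### 2.3 Bayesian logistic regression

Let $\varphi(u)=\ln(1+e^u)$, so that $\varphi'$ is the logistic function. For features $x_i$ and labels $y_i\in\{-1,1\}$,
$$\ell(\theta)=\sum_{i=1}^N\varphi\big(-y_i\,x_i\cdot(\mu+\theta)\big).$$
A data set is *admissible* if all $|x_i|\le1$ and $|\theta^*|\le R$.

## 3. Complexity

### 3.1 Achievable energy cost

We make the following assumptions.

- $\ell$ is smooth and convex, with bounded Hessian.
- $|\theta^*|\le R$, and $|\nabla\ell(\theta)|\le\kappa(R+|\theta|)$ for some $\kappa\ge3$.

Admissible logistic data satisfy the gradient bound with $\kappa=\max(3,N/R)$. A quadratic $\ell$ with Hessian $H$, as in the Gaussian-Gaussian model and linear regression, satisfies it with $\kappa=\max(3,1+\|H\|)$. This follows from $\nabla\ell(\theta)=H(\theta-\theta^*)-\theta^*$.

**Theorem 1.** *Under these assumptions, put*
$$\mathcal D=R\sqrt{\tfrac12\ln\kappa}+(R+\sqrt d)\Big(5+\sqrt{\tfrac12\ln\ln\kappa}\Big).$$
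*Let $0<\varepsilon\le1$ and $T\ge6+\ln(\mathcal D/\varepsilon)$. With step durations depending only on $d,R,\kappa,\varepsilon,T$, the protocol of Section 2.2 has error $\varepsilon$ and*
$$\Sigma\le\frac{\mathcal D^2}{T-5-\ln(\mathcal D/\varepsilon)}.$$

The proof is in Appendix B.

### 3.2 Unavoidable energy cost

For the lower bound we let $d\to\infty$, with the other parameters depending on $d$ as follows.

- $R\ge\sqrt d$, $N/R\to\infty$ and $N\le e^{d^{1/5}}$.
- $0<T\le e^{d^{1/3}}$ and $1\le\Lambda\le e^{d^{1/3}}$.

**Theorem 2.** *Under these assumptions, for every $\eta>0$ and all sufficiently large $d$, there are a prior mean and a finite family of admissible logistic data sets with the following property. Every blind device with gain $\Lambda$ that has error at most $1$ on each data set satisfies, on average over the family,*
$$\Sigma\ge\left(\tfrac12-\eta\right)\frac{R^2\ln(N/R)}{T}.$$

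The data sets contain a sequence of hidden directions. Each direction can be sensed only near or beyond a checkpoint, whose location depends on the earlier directions. Appendix C shows that knowledge acquired at a checkpoint spreads only as far as currents carry it. Appendices D and E show that this forces the current to follow a long route through all the checkpoints.

### 3.3 The optimal cost

For each prior mean, minimize the worst-case $\Sigma$ over blind devices with gain $\Lambda$ and error $\varepsilon$ on all admissible data. Let $\Sigma_{\rm blind}$ be the supremum of this value over prior means.

**Corollary 3.** *Under the assumptions of Theorem 2, if also $T/\ln N\to\infty$ and $1/N\le\varepsilon\le1$, then*
$$\Sigma_{\rm blind}=\left(\tfrac12+o(1)\right)\frac{R^2\ln(N/R)}{T}.$$

*Proof.* Theorem 2 gives the lower bound. In Theorem 1 take $\kappa=N/R$. Then $\mathcal D^2=(\frac12+o(1))R^2\ln\kappa$ and $\ln(\mathcal D/\varepsilon)=O(\ln N)=o(T)$. ∎

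By (5) below, the prior and any admissible posterior are at distance $\mathcal W\le R+2\sqrt d\le3R$. The worst-case ratio of blind dissipation to the optimal transport value therefore grows at least as $\ln(N/R)$. For example, if $R=\sqrt d$ and $N=d^c$ with $c>1/2$, the blind optimum is asymptotic to $\frac{2c-1}{4}\,d\ln d/T$, while $\mathcal W^2/T\le9d/T$.

## 4. Conclusion

For logistic regression in the stated regime, not knowing the posterior costs a logarithmic factor in worst-case dissipation, with sharp constant $1/2$. Two scalar controls attain this cost. Memory, feedback and very slow operation do not improve its leading term.

The lower bound is a worst-case statement, and we do not claim it for data drawn from the model or for Gaussian likelihoods. It also assumes that the data act through their total likelihood. It therefore excludes devices that switch individual data points, such as the multiplexed device in Appendix F of [1]. The optimal costs in those settings remain open. Finally, $\Sigma$ does not include the power used to bias transistors or generate noise in a particular circuit.

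## Appendix A. Preliminaries

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $\nabla^2U\succeq a\mathbb I$ and $a>0$. Write $K=\mathrm{KL}(p\|\pi)$ and $I=\mathbb E_p|\nabla\ln(p/\pi)|^2$. The Bakry–Émery and Talagrand inequalities [13] state that
$$I\ge2aK,\qquad 2K\ge a\,\mathcal W(p,\pi)^2.\tag{4}$$
If $\theta_U$ minimizes $U$, integration by parts gives $\mathbb E_\pi[(\theta-\theta_U)\cdot\nabla U]=d$. Hence
$$\mathbb E_\pi|\theta-\theta_U|^2\le d/a.\tag{5}$$
We also use the variational formula for relative entropy, in the form
$$(\mathbb E_p-\mathbb E_\pi)g\le aK+a\ln\mathbb E_\pi e^{(g-\mathbb E_\pi g)/a}.\tag{6}$$

## Appendix B. Time and Energy Cost of the Protocol

Let $\pi_t\propto e^{-U_t}$, and define $K$ and $I$ from $p_t$ and $\pi_t$. Then $K(0)=0$, $I=\mathbb E|v|^2$, and
$$\dot K=-I+(\mathbb E_p-\mathbb E_\pi)\partial_tU.$$
In each step we find $\Psi(t)\geq 0$ such that the last term is at most $aK+\Psi$. By (4), this gives
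$$2\dot K+I\le2\Psi.\tag{7}$$

Throughout the protocol, $a\ge1\ge\lambda\ge 0$. The minimizer of (3) vanishes at $\lambda=0$. Otherwise its norm is nonincreasing in $a/\lambda$, and so is at most $R$. Thus (5) gives
$$(\mathbb E_\pi|\theta|^2)^{1/2}\le R+\sqrt{d/a}.\tag{8}$$
Let step $i$ last for time $T_i$, with $T_1\ge4$ and $T_2\ge1$.

**Step 1.** Here $0\le\dot a\le2a^{3/2}/T_1$, so $u=\dot a/a^2\le1/2$. Since $\pi$ is Gaussian, (6) allows
$$\Psi=\frac{ad}{2}\big(-\ln(1-u)-u\big)\le\frac{adu^2}{2}\le\frac{2d}{T_1^2}.$$
Hence $2\int\Psi\,dt\le C_1/T_1$, with $C_1=4d$.

**Step 2.** Let $\mathcal W=\mathcal W(p,\pi)$. Integrating the gradient bound along the segments of an optimal coupling and using (8), we obtain
$$|(\mathbb E_p-\mathbb E_\pi)\ell|\le\kappa\mathcal W(2R+\sqrt d)+\tfrac12\kappa\mathcal W^2.$$
Here $\partial_tU=\ell/T_2$, $aK\ge\kappa^2\mathcal W^2/2$ and $\kappa T_2\ge2$. We may therefore take
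$$\Psi=\sup_{\mathcal W\geq 0}\left[\frac{\kappa\mathcal W(2R+\sqrt d)}{T_2}-\frac{\kappa^2\mathcal W^2}{4}\right]=\frac{(2R+\sqrt d)^2}{T_2^2}.$$
Hence $2\int\Psi\,dt=C_2/T_2$, with $C_2=2(2R+\sqrt d)^2$.

**Steps 3 and 4.** Suppose $a$ falls from $a_+$ to $a_-$ with $\dot a=-ra$, where $r=\ln(a_+/a_-)/T_i$. Let $M(a)=\mathbb E_\pi|\theta|^2$ at $\lambda=1$. The log partition function has derivative $-M/2$ in $a$, and $M$ is decreasing by its convexity. Inequality (6) allows
$$\Psi=\frac a2\int_0^r\big(M(a)-M(a+u)\big)\,du.$$
Changing variables from $t$ to $a$,
$$2\int\Psi\,dt=\frac1r\int_0^r\!\int_{a_-}^{a_+}\big(M(a)-M(a+u)\big)\,da\,du\le\frac1r\int_0^ruM(a_-)\,du=\frac{rM(a_-)}2.$$
The inequality holds because the inner integral equals $\int_{a_-}^{a_-+u}M-\int_{a_+}^{a_++u}M$. By (8), these steps contribute at most $C_3/T_3$ and $C_4/T_4$, where
$$C_3=\tfrac12\big(R+\sqrt{d/\ln\kappa}\big)^2\ln\kappa,\qquad C_4=\tfrac12(R+\sqrt d)^2\ln\ln\kappa.$$

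**Allocation of time.** We have $\sum_i\sqrt{C_i}\le\mathcal D$. Divide $T'=T-5-\ln(\mathcal D/\varepsilon)\ge1$ among the four steps in proportion to $\sqrt{C_i}$. Then add $4$ to $T_1$ and $1$ to $T_2$. The total of $2\int\Psi\,dt$ is at most $\mathcal D^2/T'$.

Step 5 lasts for time $\ln(\mathcal D/\varepsilon)$ and has $\Psi=0$. Integrating (7) gives $\Sigma\le\mathcal D^2/T'$, and also $2K\le\mathcal D^2$ at the start of step 5. During that step $\dot K\le-2K$. Hence $\mathcal W^2\le2K\le\varepsilon^2$ at time $T$, which proves Theorem 1. ∎

## Appendix C. Transport of Information by Currents

Run one device on a finite family of data sets indexed by $\omega$. Let $p^\omega$, $b^\omega$ and $v^\omega$ be the resulting densities, drifts and velocities. We omit the superscript and write $\langle\cdot\rangle$ for the uniform average over $\omega$ at fixed $(t,X)$.

Fix $\alpha\in(0,1)$. Define a threshold $c(t,X)>0$, common to all $\omega$, and weights $w^\omega\in(0,1)$ by
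$$\big\langle1-(1+f)e^{-f}\big\rangle=\alpha,\qquad f=p/c,\qquad w=e^{-f}.\tag{9}$$
The function $1-(1+f)e^{-f}$ increases from $0$ to $1$ with positive derivative. Thus $c$ is unique and is as smooth as the densities.

The weight $w^\omega$ is small only when the state $X$ singles out $\omega$ as one of a few likely data sets. We think of $pw$ as the density of the ignorant part of the ensemble.

**Lemma 4.** *The weights satisfy*
$$pw\le c\le\langle p\rangle/\alpha,\qquad\langle(1-w)^2\rangle\le2\alpha.\tag{10}$$
*If $\chi(\theta)\ge0$ is Lipschitz, compactly supported and independent of $\omega$, then*
$$\frac d{dt}\int\chi\langle pw\rangle\,dX\ge\int\nabla\chi\cdot\langle pwv\rangle\,dX-\frac1\alpha\int\chi\,\langle p\rangle\,\big\langle|b-\langle b\rangle|^2\big\rangle\,dX.\tag{11}$$

In words, ignorance can be transported by currents or created, but it is destroyed only where the force depends on the data. The computation is of the type used for general relative entropy inequalities [14]. The implicit threshold is what allows the currents to appear without an error term.

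*Proof.* The bounds (10) follow from (9) and the elementary inequalities
$$fe^{-f}\le1,\qquad1-(1+f)e^{-f}\le f,\qquad(1-e^{-f})^2\le2\big(1-(1+f)e^{-f}\big).$$
The last of these is equivalent to $\sinh f\ge f$.

Differentiating (9) gives $\langle wf\,\partial_tf\rangle=0$ and $\langle wf\,\nabla f\rangle=0$. The first identity yields
$$\partial_t\langle pw\rangle=\langle w\,\partial_tp\rangle=-\nabla\cdot\langle w\mathcal J\rangle+\langle\nabla w\cdot\mathcal J\rangle.$$
Now $\nabla w=-w\nabla f$ and $\mathcal J=cf(b-\nabla\ln c)-c\nabla f$. By the second identity, the common vector $\nabla\ln c$ may be replaced by $\langle b\rangle$ in the average. Completing the square gives
$$\langle\nabla w\cdot\mathcal J\rangle=c\Big\langle w\big(|\nabla f|^2-f\,\nabla f\cdot(b-\langle b\rangle)\big)\Big\rangle\ge-\frac c4\big\langle wf^2|b-\langle b\rangle|^2\big\rangle.$$
Use $f^2e^{-f}\le4$ and $c\le\langle p\rangle/\alpha$. Multiplying by $\chi$ and integrating by parts proves (11). ∎

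## Appendix D. Analysis of the Logistic Regression Data Sets

### D.1 Construction

Fix $\gamma\in[1/2,1)$ and put $\sigma=\sqrt{1-\gamma^2}$. In the rest of the paper $d$ is sufficiently large, and implied constants depend only on $\gamma$.

Let $k$ be the largest integer with $32R\gamma^{-k}/(1-\gamma)\le N$. Define $s,\delta,h,L>0$ by
$$\delta=\frac{(1-\gamma)s}6,\qquad(s+\delta)^2(k+\sigma^{-2})=R^2-1,\qquad h=\frac{s-5\delta}{\sigma},\qquad L=k(1-\gamma)h.$$
Then
$$k\sim\frac{\ln(N/R)}{\ln(1/\gamma)}\to\infty,\qquad k=O(d^{1/5}),\qquad\delta\asymp s\asymp\frac R{\sqrt k}=\Omega(d^{2/5}),\qquad L\asymp R\sqrt k.\tag{12}$$
More precisely,
$$\frac{L^2}{R^2\ln(N/R)}\longrightarrow\frac{1-\gamma}{(1+\gamma)\ln(1/\gamma)}\left(\frac{1+5\gamma}{7-\gamma}\right)^2.\tag{13}$$
The right side tends to $1/2$ as $\gamma\to1$.

Let $\zeta$ and $\xi_0$ be the first two coordinate vectors. Among the other coordinates choose $k$ disjoint blocks of size $n=\lfloor(d-2)/k\rfloor$. For $1\le j\le k$, let $\xi_j$ be supported on block $j$, with independent uniform entries $\pm n^{-1/2}$. The data sets are indexed by $\omega=(\xi_1,\dots,\xi_k)$.

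For any fixed $|\theta|\le L$ and $1\le j\le k$, Hoeffding's inequality gives
$$\Pr(|\xi_j\cdot\theta|>\delta)\le q:=2e^{-n\delta^2/(2L^2)}=e^{-\Omega(d^{2/5})}.\tag{14}$$

Set $\xi_{k+1}=0$ and define
$$e_1=\xi_0,\qquad e_{j+1}=\gamma e_j+\sigma\xi_j\ \ (1\le j\le k),\qquad u_j=\sigma e_j-\gamma\xi_j\ \ (1\le j\le k+1).$$
Each pair $(u_j,e_{j+1})$ is an orthogonal transform of $(e_j,\xi_j)$. Hence $u_1,\dots,u_k,e_{k+1}$ are orthonormal, and $u_{k+1}=\sigma e_{k+1}$.

Put $g_i=4s\gamma^{i-k}$ for $i\le k$, and $g_{k+1}=4s\gamma/\sigma^2$. Since $\sigma u_j+\gamma e_{j+1}=e_j$, backward induction gives
$$\sum_{i=j}^{k+1}g_iu_i=\frac{g_j}\sigma e_j\qquad(1\le j\le k).\tag{15}$$
The right side does not depend on $\xi_j,\dots,\xi_k$. This cancellation hides the later directions.

Let $N_i=\lceil2g_i\rceil$ and $\beta_i=g_i/N_i\in[1/4,1/2]$. The data set contains $N_i$ copies of the feature $\beta_i(u_i-(\delta/L)\zeta)$, each with label $+1$. These features have norm at most one, and their number is at most
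$$4\sum_ig_i\le\frac{32s\gamma^{-k}}{1-\gamma}\le N.$$
Pad the data set with zero features. The prior mean is $\mu=(sL/\delta)\zeta$. Up to a constant independent of $\omega$, which we drop,
$$\ell(\theta)=\sum_{i=1}^{k+1}N_i\,\varphi(-\beta_im_i(\theta)),\qquad m_i(\theta)=u_i\cdot\theta-s-(\delta/L)\,\zeta\cdot\theta.$$

### D.2 Location of the posterior

**Lemma 5.** *Every data set is admissible. A device with error at most one satisfies $\Pr(\xi_k\cdot\theta_T\le\delta)=O(k^2/R^2)$.*

*Proof.* At the point $\theta^\circ=(s+\delta)(\sum_{i\le k}u_i+e_{k+1}/\sigma)$, every $m_i$ equals $\delta$. Also $|\theta^\circ|^2=R^2-1$. Comparing the posterior potential at $\theta^*$ and $\theta^\circ$, and using $\ell\ge0$, gives
$$|\theta^*|^2\le R^2-1+2Ne^{-\delta/4}\le R^2.$$
This proves admissibility. Since $R\le L$, it also shows that $m_i(\theta^*)$ is within $\delta$ of $u_i\cdot\theta^*-s$.

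The equation $\theta^*=-\nabla\ell(\theta^*)$ gives
$$u_i\cdot\theta^*=g_i|u_i|^2\,\varphi'(-\beta_im_i(\theta^*)),\qquad2s\le g_i|u_i|^2\le N.$$
If $u_i\cdot\theta^*\le s-\delta$, then $m_i\le0$ and the right side is at least $s$, a contradiction. If $u_i\cdot\theta^*\ge s+2\delta$, then $m_i\ge\delta$ and the right side is at most $Ne^{-\delta/4}<s$, again a contradiction. Since $\xi_k=u_{k+1}-\gamma u_k$, it follows that
$$\xi_k\cdot\theta^*\ge s-\delta-\gamma(s+2\delta)\ge3\delta.$$

The likelihood depends only on the projection of $\theta$ onto the span of $\zeta,\xi_0,\dots,\xi_k$, and the posterior factorizes accordingly. Applying (5) in this $(k+2)$-dimensional space, and then the error bound, gives
$$\mathbb E\big(\xi_k\cdot(\theta_T-\theta^*)\big)^2\le(\sqrt{k+2}+1)^2.$$
Markov's inequality and (12) finish the proof. ∎

### D.3 Where the signal is informative

Define the 1-Lipschitz maps
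$$A_j(\theta)=\sum_{i=0}^{j-1}(\xi_i\cdot\theta-\delta)_+\,\xi_i\qquad(1\le j\le k+1).$$
Let $\langle\cdot\rangle_j$ denote the average over $\xi_j,\dots,\xi_k$, with the earlier directions fixed.

**Lemma 6.** *If $1\le j\le k$, $|\theta|<L$ and $e_j\cdot A_j(\theta)<h$, then*
$$\big\langle|S(\theta)-\langle S(\theta)\rangle_j|^2\big\rangle_j\le\nu:=2N^2e^{-\delta/2}+5N^2L^2kq=e^{-\Omega(d^{2/5})}.$$

*Proof.* Since $\varphi(-u)=-u+\varphi(u)$, we can write $\ell=\ell_0+\ell_1$ with
$$\ell_0=\sum_{i<j}N_i\varphi(-\beta_im_i)-\sum_{i\ge j}g_im_i,\qquad\ell_1=\sum_{i\ge j}N_i\varphi(\beta_im_i).$$
By (15), $\ell_0$ does not depend on $\xi_j,\dots,\xi_k$. It therefore suffices to bound $\langle\ell_1^2+|\nabla\ell_1|^2\rangle_j$.

Suppose first that $|\xi_i\cdot\theta|\le\delta$ for all $i\ge j$. For such $i$ we have $A_i(\theta)=A_j(\theta)$, and so
$$e_i\cdot A_i(\theta)=\gamma^{i-j}e_j\cdot A_j(\theta)\le h.$$
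The coefficients of $e_i$ in the basis $\xi_0,\dots,\xi_{i-1}$ are nonnegative. By induction their sum is at most $2/\sigma$. Thus $e_i\cdot\theta\le h+2\delta/\sigma$, and
$$u_i\cdot\theta\le\sigma h+3\delta=s-2\delta.$$
Consequently $m_i\le-\delta$ for all $i\ge j$. Both $\ell_1$ and $|\nabla\ell_1|$ are then at most $Ne^{-\delta/4}$.

By (14), the remaining case has probability at most $kq$. In that case we use $|m_i|\le2L$, which gives $\ell_1\le2NL$, together with $|\nabla\ell_1|\le N$. The final estimate of $\nu$ follows from (12), (14) and $R\le N\le e^{d^{1/5}}$. ∎

## Appendix E. Energy Cost of Blind Logistic Regression

We now prove Theorem 2. In this appendix $\mathbb E$ averages over both $\omega$ and the state at the time in question. All estimates are uniform over devices. We may assume that $\mathbb E\Sigma$ is finite.

### E.1 Distances through the checkpoints

For $1\le j\le k$, the $j$th checkpoint is
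$$\Gamma_j=\{y\in\operatorname{span}(\xi_0,\dots,\xi_{j-1}):e_j\cdot y\ge h\}.$$
Put
$$D_0(y)=|y|,\qquad D_j(y)=\inf_{y'\in\Gamma_j}\big(D_{j-1}(y')+|y-y'|\big).$$
Thus $D_j(y)$ is the shortest length of a route from the origin to $y$ that visits $\Gamma_1,\dots,\Gamma_j$ in order. It is 1-Lipschitz and depends only on $\xi_0,\dots,\xi_{j-1}$. Moreover $D_j\ge D_{j-1}$, with equality on $\Gamma_j$.

We claim that $D_k\ge L$ everywhere. Take $y_0=0$ and $y_j\in\Gamma_j$, and put $r_0=0$ and $r_j=e_j\cdot y_j\ge h$. For $j\ge 2$ the vector $\xi_{j-1}$ is orthogonal to $y_{j-1}$, so $e_j\cdot y_{j-1}=\gamma r_{j-1}$. Hence
$$\sum_{j=1}^k|y_j-y_{j-1}|\ge\sum_{j=1}^k(r_j-\gamma r_{j-1})\ge k(1-\gamma)h=L.$$

For a function $F(\theta)$, write $[F]=\min\{L,\max\{|\theta|,F\}\}$. Define
$$V_j=[D_j\circ A_{j+1}]\quad(0\le j\le k),$$
$$\chi_j=[D_j\circ A_j]-V_{j-1},\qquad\rho_j=V_j-[D_j\circ A_j]\quad(1\le j\le k).$$
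These functions have the following properties.

- Each $V_j$ is 1-Lipschitz, $V_0\le|\theta|$, and $V_k\equiv L$.
- $0\le\chi_j\le L$, and $\chi_j$ is Lipschitz and does not depend on $\xi_j,\dots,\xi_k$. Wherever $\chi_j>0$, the hypotheses of Lemma 6 hold.
- $|\rho_j|\le L$, and $\rho_j$ vanishes outside $Z_j=\{|\theta|<L,\ \xi_j\cdot\theta>\delta\}$. Therefore $|\nabla\rho_j|\le2\cdot\mathbf 1_{Z_j}$ almost everywhere.
- $\chi_j=V_j-V_{j-1}-\rho_j$.

### E.2 The remaining distance

For each $j$, apply Lemma 4 with the average $\langle\cdot\rangle_j$ and $\alpha=k^{-3j}$. Call the resulting threshold and weight $c_j$ and $w_j$. The threshold $c_j$ does not depend on $\xi_j,\dots,\xi_k$. Define
$$Q(t)=\mathbb E\sum_{j=1}^kw_j\chi_j,\qquad G=\sum_{j=1}^kw_j\nabla\chi_j.$$
The quantity $Q$ measures the part of the route that remains to be covered.

Because $B$ is $\Lambda$-Lipschitz in the signal, Lemma 6 gives $\langle|b-\langle b\rangle_j|^2\rangle_j\le\Lambda^2\nu$ wherever $\chi_j>0$. Average (11) over the earlier directions and sum over $j$ to obtain
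$$\dot Q\ge\mathbb E[G\cdot v]-k^{3k+1}L\Lambda^2\nu.\tag{16}$$

We need two consequences of (10). First, the bound $pw_j\le k^{3j}\langle p\rangle_j$ and (14) give
$$\mathbb E[w_j\mathbf 1_{Z_i}]\le k^{3k}q\qquad(j\le i\le k).\tag{17}$$
Second, $(w_j-w_{j+1})_+\le w_j(1-w_{j+1})$. Therefore, for $j<k$,
$$\mathbb E(w_j-w_{j+1})_+^2\le\mathbb E_\omega\int c_j\,\big\langle(1-w_{j+1})^2\big\rangle_{j+1}\,dX\le2k^{-3}.\tag{18}$$
So the directions are learned essentially in order.

Put $w_0=0$. Summation by parts and $\nabla V_k=0$ give
$$G=\sum_{j=0}^{k-1}(w_j-w_{j+1})\nabla V_j-\sum_{j=1}^kw_j\nabla\rho_j.$$
We also have
$$\sum_{j=0}^{k-1}|w_j-w_{j+1}|=w_k+2\sum_{j=1}^{k-1}(w_j-w_{j+1})_+.$$
Combining these identities with (17) and (18), we find, uniformly in time,
$$(\mathbb E|G|^2)^{1/2}\le1+2k\sqrt{2k^{-3}}+2k\sqrt{k^{3k}q}=1+o(1).\tag{19}$$
Here we used (14) and $k^{3k}=e^{O(d^{1/5}\ln d)}$.

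### E.3 Initial and final values

At time zero the density does not depend on $\omega$, and hence neither does $w_j$. By (10), $w_j\ge1-\sqrt{2k^{-3}}$. Also $\sum_j\chi_j=L-V_0-\sum_j\rho_j$. The prior has $\mathbb E|\theta|\le\sqrt d$, and (14) gives $\mathbb E|\rho_j|\le Lq$. Thus
$$Q(0)\ge\big(1-\sqrt{2k^{-3}}\big)\big(L-\sqrt d-kLq\big)=(1-o(1))L.\tag{20}$$

At time $T$, use that $\chi_j$ vanishes for $|\theta|\ge L$, and split according to whether $\theta_T\in Z_k$. Lemma 5 and (17) give
$$Q(T)\le kL\big(O(k^2/R^2)+k^{3k}q\big)=o(L),\tag{21}$$
since $k^3/R^2=O(d^{-2/5})$.

Finally, $T\Lambda^2\le e^{3d^{1/3}}$ and $\nu=e^{-\Omega(d^{2/5})}$. The last term of (16) therefore integrates to $o(L)$ over $[0,T]$. Integrating (16) and applying (19)–(21) and the Cauchy–Schwarz inequality,
$$(1-o(1))L\le(1+o(1))\int_0^T(\mathbb E|v|^2)^{1/2}\,dt\le(1+o(1))\sqrt{T\,\mathbb E\Sigma}.$$
Hence $\mathbb E\Sigma\ge(1-o(1))L^2/T$. Choose $\gamma$ so that the limit in (13) exceeds $\frac12-\eta$. This proves Theorem 2. ∎
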